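# Stable nonexistence of solutions of minimization problems with an increasing quasiconvex cost function and porosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Zaslavski, the continuous increasing quasiconvex functions which are bounded from below and have no minimizer on a closed bounded convex set $K\subset L_1$ form a σ-porous set in the uniform metric. We show that this metric cannot be replaced by any metric which controls a modulus of continuity. For an explicit $K$ and every modulus, the corresponding space of increasing quasiconvex functions contains a ball in which no function has a minimizer. Such sets $K$ exist in every nonreflexive ordered Banach space. For the 1-Lipschitz increasing quasiconvex functions on our set $K\subset L_1$, with the Hölder metrics $d_\alpha\le d_\beta$, $0\le\alpha\le\beta\le1$, we prove that the functions without a minimizer form a σ-porous set with respect to the pair $(d_\alpha,d_\beta)$ if and only if $\alpha=\beta<1$. For $\beta<1$, the best gauge of porosity is $r^{(1-\alpha)/(1-\beta)}$.

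## 1. Introduction

A minimization problem which has no solution usually acquires one after a small change of the cost function. By Ekeland's principle [5], the change can have an arbitrarily small Lipschitz constant. Deville and Revalski [4] showed that in many spaces of perturbations, including spaces with Lipschitz norms, the ill-posed problems form a σ-porous set. The question is harder when the perturbed function must keep the shape of the original one.

Let $K$ be a closed convex subset of an ordered Banach space $X$. We consider the problem
$$f(x)\to\min,\qquad x\in K,\tag{1.1}$$
where $f$ is *increasing* ($x\le y$ implies $f(x)\le f(y)$) and *quasiconvex* (its sublevel sets are convex). Up to a change of signs, these are the usual assumptions on a utility function.

Rubinov and Zaslavski [11] proved generic existence of solutions for increasing cost functions. Zaslavski [14] obtained σ-porosity of the exceptional set in several spaces of such functions, provided that bounded decreasing sequences in $X$ converge. His Theorems 4.6 and 4.7 treat quasiconvex functions which are coercive or are defined on a set with a lower bound. For unconstrained quasiconvex problems, σ-porosity was proved by Ioffe, Lucchetti, and Revalski [7]; see also the survey [6]. These results on quasiconvex functions measure a perturbation by its values only. For bounded $K$, the perturbations used in [14] for general and for convex increasing functions are also small in the Lipschitz norm. One might therefore expect the same improvement for quasiconvex functions.

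We show that no improvement of this kind is possible, however weak the modulus of continuity. The reason is a rigidity principle (Theorem 3.3). Let $p$ be a Lipschitz quasiconvex function on a bounded set $K$ which grows at a positive rate in some direction parallel to $K$, and let $\omega$ be a modulus of continuity. Then $p$ has a strictly increasing reparametrization $f$, with modulus $\omega$, such that *every quasiconvex function close to $f$ in the $\omega$-Hölder seminorm has exactly the same minimizers as $p$*. In particular, the absence of a solution can be stable. One consequence is that a closed bounded convex set is weakly compact if and only if the functions attaining their infimum are dense, in the Lipschitz norm, among its Lipschitz quasiconvex functions.

Our second result concerns porosity with respect to a pair of metrics, which was introduced in [13] and is the notion used in [14]. Let $d'\le d''$ be metrics on a set $Y$, and let $k:(0,1]\to(0,\infty)$. We call $E\subset Y$ *$k$-porous with respect to $(d',d'')$* if there are $c>0$ and $r_0\in(0,1]$ with the following property: for all $y\in Y$ and $r\in(0,r_0]$, some $z\in Y$ satisfies
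$$d''(y,z)\le r,\qquad d'(z,h)>c\,k(r)\quad\text{for all }h\in E.\tag{1.2}$$
A countable union of such sets is *σ-$k$-porous*. For $k(r)=r$ we omit $k$ and recover the definition in [13, 14].

Consider the 1-Lipschitz increasing quasiconvex functions on
$$K=\{x\in L_1[0,1]: x\ge0,\ 1/4\le\|x\|\le1/2\}.\tag{1.3}$$
Let $d_\beta$ be the Hölder metric of exponent $\beta$, with $d_0$ the uniform metric. For $0\le\alpha\le\beta<1$, we prove that the set of functions without a minimizer is σ-$k$-porous with respect to $(d_\alpha,d_\beta)$ if and only if
$$k(r)=O\big(r^{(1-\alpha)/(1-\beta)}\big)\qquad(r\to0).\tag{1.4}$$
Thus this set is σ-porous in each metric $d_\beta$ with $\beta<1$, but not with respect to any pair of different ones. In the metric $d_1$ it has interior points. The same statements hold for the ill-posed problems on a trapezoid in the plane.

The closest antecedent of the rigidity principle known to us is the theorem of Debreu and Koopmans [3] (see also [2]). It says that if a sum $f_1(x_1)+f_2(x_2)$ of nonconstant functions is quasiconvex and $f_1$ is not convex, then $f_2$ has a strict convexity property. Lemma 3.1 below uses the same mechanism without an additive decomposition. The loss of quasiconvexity under linear perturbations is studied in [1, 9, 10]. Here the perturbations are arbitrary.

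Section 2 contains notation and a criterion for well-posedness. The rigidity principles are proved in Section 3 and applied in Sections 4 and 5.

## 2. Well-posedness of problems with increasing quasiconvex cost functions

Throughout the paper, $X$ is a real Banach space ordered by a closed convex cone $X_+$, and $0\le x\le y$ implies $\|x\|\le\|y\|$. We allow $X_+=\{0\}$. The following property, which holds in $L_1$, $\ell_1$, and $\mathbb R^n$, is assumed only where stated:

(A) every norm-bounded decreasing sequence in $X$ converges.

As in [11, 14], put $\lambda(x)=\inf\{\|y\|:y\ge x\}$. This is the distance from $x$ to $-X_+$. It is sublinear, increasing, and 1-Lipschitz, and it vanishes exactly on $-X_+$.

The set $K\subset X$ is nonempty, closed, convex, and bounded. We choose the unit of length so that $\operatorname{diam}K\le1$.

A *modulus* is a continuous concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive, and $\omega(Nt)\le N\omega(t)$ for all real $N\ge1$. For real functions on $K$, set
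$$[u]_\omega=\sup_{x\ne y}\frac{|u(x)-u(y)|}{\omega(\|x-y\|)},\qquad d_0(f,g)=\sup_K|f-g|,\qquad d_\omega(f,g)=\max\{d_0(f,g),[f-g]_\omega\}.$$
When $\omega(t)=t^\beta$ with $0<\beta\le1$, we write $[u]_\beta$ and $d_\beta$. Then $d_\alpha\le d_\beta$ for $0\le\alpha\le\beta\le1$, and $u=f-g$ satisfies
$$|u(x)-u(y)|\le2d_\alpha(f,g)\|x-y\|^\alpha\qquad(x\ne y).\tag{2.1}$$

Denote by $\mathcal Q_\omega$ the set of all increasing quasiconvex functions $f:K\to\mathbb R$ with $[f]_\omega\le1$. For $\omega(t)=t$ we write $\mathcal Q$. The space $\mathcal Q$ is closed under finite maxima and is complete in each of the metrics above. If $f,g\in\mathcal Q$, then $u=f-g$ satisfies $|u(x)-u(y)|\le2\min\{d_0(f,g),\|x-y\|\}$. Hence, for $0\le\alpha<1$,
$$d_\alpha(f,g)\le2d_0(f,g)^{1-\alpha}\qquad\text{if }f,g\in\mathcal Q,\ d_0(f,g)\le1.\tag{2.2}$$

Problem (1.1) is *strongly well posed* if $f$ has a minimizer $x^*$ such that $\lambda(z_i-x^*)\to0$ for every minimizing sequence $\{z_i\}$. In this case $x^*$ is the largest element of $\operatorname{argmin}f$. For the uniform metric this is equivalent to the definition in [14], since an almost minimizer of a function uniformly close to $f$ is an almost minimizer of $f$. Put
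$$\mathcal N=\{f\in\mathcal Q:\operatorname{argmin}f=\emptyset\},\qquad \mathcal I=\{f\in\mathcal Q:\text{(1.1) is not strongly well posed}\}.$$
Clearly $\mathcal N\subset\mathcal I$.

For $\epsilon>0$, consider the following property of a bounded continuous function $f$ on $K$:

(P$_\epsilon$) there are $x\in K$ and $\eta>0$ such that $f(x)<\inf f+\epsilon$, and $\lambda(z-x)<\epsilon$ whenever $f(z)\le\inf f+\eta$.

The next statement is a special case of [14, Proposition 2.1]. We recall the argument.

**Proposition 2.1.** *Assume (A). If $f$ has (P$_\epsilon$) for arbitrarily small $\epsilon>0$, then (1.1) is strongly well posed.*

*Proof.* Choose $x_n,\eta_n$ inductively from (P$_{\epsilon_n}$), with $\epsilon_n\le2^{-n}$ and $\epsilon_{n+1}\le\eta_n$. Then $x_{n+1}\le x_n+u_n$ for some $u_n$ with $\|u_n\|<2^{-n}$. The sequence $x_n+\sum_{i\ge n}u_i$ is bounded and decreasing. By (A), $x_n$ converges to a point $x^*$, which minimizes $f$. Every minimizing sequence satisfies $\limsup_i\lambda(z_i-x^*)\le2^{-n}+\|x_n-x^*\|$ for all $n$. □

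**Remark 2.2.** Assume (A), and replace $\mathcal Q$ by the space of all increasing 1-Lipschitz functions, or by the space of the convex ones. Then the ill-posed problems are σ-porous even with respect to $(d_0,d_1)$. Indeed, given $f$ and $\epsilon,r\in(0,1)$, choose $x$ with $f(x)\le\inf f+\epsilon r/4$. Essentially as in [14], put
$$g=(1-r)f+r\big(f(x)+\lambda(\cdot-x)\big).$$
Then $d_1(f,g)\le2r$ and $g(y)-g(x)\ge r\lambda(y-x)-\epsilon r/4$ for all $y$. So every $h$ with $d_0(g,h)\le\epsilon r/4$ has (P$_\epsilon$). The space $\mathcal Q$ lies between these two spaces, but it behaves differently from both.

## 3. Rigidity principles

The order plays no role in this section. The first lemma says that a quasiconvex function which has a concave bend across a line cannot grow much along that line.

**Lemma 3.1.** *Let $\delta,\sigma,D>0$, and let $G$ be a continuous quasiconvex function on $[0,2\delta]\times[-\sigma/2,\sigma]$ such that*
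$$G(\xi,\sigma)<G(\xi,0)+D,\qquad G(\xi,-\sigma/2)\le G(\xi,0)-D\qquad(0\le\xi\le2\delta).\tag{3.1}$$
*Put $\xi_n=2\delta(1-2^{-n})$. Then $G(\xi_{n+1},0)<G(\xi_n,0)+D$ for all $n\ge0$. In particular,*
$$G(\delta,-\sigma/2)<G(0,0).\tag{3.2}$$

*Proof.* Write $h_n=G(\xi_n,0)$ and suppose that $h_{n+1}\ge h_n+D$ for some $n$. We have
$$(\xi_{n+1},0)=\tfrac13(\xi_n,\sigma)+\tfrac23(\xi_{n+2},-\sigma/2),\qquad G(\xi_n,\sigma)<h_{n+1}.$$
Quasiconvexity gives $h_{n+1}\le G(\xi_{n+2},-\sigma/2)\le h_{n+2}-D$. By induction $h_i\to\infty$, although $G$ is bounded. This proves the first assertion. Since $\xi_0=0$ and $\xi_1=\delta$, it follows that $G(\delta,-\sigma/2)\le h_1-D<h_0$. □

**Lemma 3.2.** *For every modulus $\omega$ there is a strictly increasing function $\varphi:[0,1]\to[0,1]$ with $[\varphi]_\omega\le1$ and the following property. For every rational $s\in(0,1)$ and every integer $N\ge1$, there are arbitrarily small $t>0$ such that*
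$$\varphi(s+Nt)-\varphi(s-t)<\tfrac14\omega(t),\qquad \varphi(s-t)-\varphi(s-2t)>\tfrac34\omega(t).\tag{3.3}$$

*Proof.* Let $\Phi$ be the set of nondecreasing functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $[\varphi]_\omega\le1$. It is complete in the uniform metric. Let $U(s,N)$ consist of those $\varphi\in\Phi$ which satisfy (3.3) for some $t\in(0,1/N)$ with $[s-2t,s+Nt]\subset[0,1]$. This set is open. We show that it is dense.

Let $\psi\in\Phi$, and let $\eta>0$ be so small that $J=[s-\eta,s+\eta]\subset(0,1)$. Denote by $\pi(x)$ the length of $[0,x]\setminus J$. Choose $t>0$ with $(N+4)t\le\eta$ and $\omega(t)\le\eta\,\omega(\eta/2)$, and put
$$b(x)=\omega\big(\min\{t,(x-s+2t)^+\}\big),\qquad \varphi=(1-\eta)\,\psi\circ\pi+b.$$
Both summands are nondecreasing, and their seminorms are at most $1-\eta$ and $1$, respectively. The first is constant on $J$.

Let $x<y$. If $b(x)=b(y)$, or if $x,y\in J$, then only one summand changes, so $\varphi(y)-\varphi(x)\le\omega(y-x)$. Otherwise $[x,y]$ meets both $[s-2t,s-t]$ and the complement of $J$. Then $y-x\ge\eta/2$, so $b(y)-b(x)\le\omega(t)\le\eta\,\omega(y-x)$, and the same inequality follows. Thus $\varphi\in\Phi$. The two differences in (3.3) equal $0$ and $\omega(t)$, and $|\varphi-\psi|\le2\eta+\omega(2\eta)$. This proves density.

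By Baire's theorem, some $\varphi$ belongs to all the sets $U(s,N)$. Condition (3.3) becomes stronger as $N$ increases, so for fixed $s,N$ it holds with arbitrarily small $t$. Its second inequality shows that $\varphi$ is constant on no interval. □

Let $0<a\le1$. We call $p:K\to[0,1]$ *$a$-steep* if it is quasiconvex and 1-Lipschitz, and there is a unit vector $e$, parallel to a nondegenerate segment in $K$, such that
$$p(x+te)-p(x)\ge at\qquad\text{whenever }t\ge0\text{ and }x,\,x+te\in K.\tag{3.4}$$

For a unit vector $e$ parallel to a nondegenerate segment in $K$, denote by $K_e$ the set of all $y\in K$ such that $y\pm\rho e\in K$ for some $\rho>0$. This set is nonempty. If $x\in K$ and $y\in K_e$, then the segment $(x,y]$ lies in $K_e$. In particular, $K_e$ is dense in $K$.

**Theorem 3.3.** *Let $\omega$ be a modulus and let $\varphi$ be as in Lemma 3.2. If $p$ is $a$-steep and $g:K\to\mathbb R$ is a quasiconvex function with*
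$$[g-\varphi\circ p]_\omega\le a/24,$$
*then $\operatorname{argmin}g=\operatorname{argmin}p$. In particular, if $p$ has no minimizer, then neither has $g$.*

*Proof.* The function $g$ is continuous. We first prove the following assertion:

(R) if $x\in K$, $y\in K_e$, $z\in(x,y)$, and $p(y)<p(z)$, then $x\notin\operatorname{argmin}g$ and $g(z)\le g(x)$.

Choose $\rho\in(0,p(z)-p(y))$ with $y\pm\rho e\in K$. The affine map
$$T(\xi,\zeta)=x+\xi(y-x)+\zeta e,$$
which need not be injective, sends the triangle $\Delta=\{0\le\xi\le1,\ |\zeta|\le\rho\xi\}$ into $K$. Put $P=p\circ T$ and write $z=T(\xi_*,0)$ with $0<\xi_*<1$. Take any $\epsilon>0$ such that $[\xi_*-\epsilon,\xi_*+\epsilon]\times[-\epsilon,\epsilon]$ lies in the interior of $\Delta$. By (3.4), we can choose a rational $s$ with $p(z)<s<P(\xi_*,\epsilon)$.

For $\xi$ in a small open interval $I\subset(\xi_*-\epsilon,\xi_*+\epsilon)$ around $\xi_*$, we have $P(\xi,-\epsilon)<s<P(\xi,\epsilon)$. Hence there is a unique $v(\xi)\in(-\epsilon,\epsilon)$ with $P(\xi,v(\xi))=s$. The set $S=\{P\le s\}$ is convex, and within $I\times[-\epsilon,\epsilon]$ it is given by $\zeta\le v(\xi)$. So $v$ is concave, and it is differentiable at some $\bar\xi\in I$. Write $\bar v=v(\bar\xi)$.

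Since $P(1,\rho)\le p(y)+\rho<s$, the segment from $(\bar\xi,\bar v)$ to $(1,\rho)$ lies in $S$. Since also $\bar v<\rho\bar\xi$, we get
$$v'(\bar\xi)\ge\frac{\rho-\bar v}{1-\bar\xi}>\frac{\bar v}{\bar\xi}.$$
Put
$$\mu=v'(\bar\xi)-\bar v/\bar\xi>0,\qquad \bar z=T(\bar\xi,\bar v),\qquad w=y-x+v'(\bar\xi)e.$$
Then $\bar z+\xi w+\zeta e\in K$ for all small $|\xi|,|\zeta|$, and
$$\bar z-x=\bar\xi\,(w-\mu e),\qquad p(\bar z+\xi w)=s+o(\xi)\quad(\xi\to0).\tag{3.5}$$
The second relation holds because $v$ is differentiable at $\bar\xi$ and $p$ is Lipschitz.

Fix an integer $N\ge1+6/a$. Take $t$ satisfying (3.3), and put $\sigma=6t/a$ and $\delta=\sigma/(2\mu)$. If $t$ is small enough, then $G(\xi,\zeta)=g(\bar z+\xi w+\zeta e)$ is defined on the rectangle of Lemma 3.1, and $|p(\bar z+\xi w)-s|\le t$ for $0\le\xi\le2\delta$. For these $\xi$, the Lipschitz condition and (3.4) give
$$p(\bar z+\xi w+\sigma e)\le s+Nt,\qquad p(\bar z+\xi w)\ge s-t,\qquad p(\bar z+\xi w-\sigma e/2)\le s-2t.$$
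Over a distance at most $\sigma$, the function $g-\varphi\circ p$ changes by at most $a\,\omega(\sigma)/24\le\omega(t)/4$. Therefore (3.3) implies (3.1) with $D=\omega(t)/2$.

By (3.2), the point $z'=\bar z+\delta(w-\mu e)$ satisfies $g(z')<g(\bar z)$. By (3.5), $\bar z\in[x,z']$. Quasiconvexity now yields
$$g(z')<g(\bar z)\le g(x).$$
Thus $x$ does not minimize $g$. Since $\|\bar z-z\|\le2\epsilon$ and $\epsilon$ can be arbitrarily small, we also have $g(z)\le g(x)$. This proves (R).

Suppose that $x\notin\operatorname{argmin}p$. By density, there is $y\in K_e$ with $p(y)<p(x)$. Applying (R) with $z$ close to $x$, we obtain $x\notin\operatorname{argmin}g$.

Conversely, let $x^*\in\operatorname{argmin}p$. By (3.4), no point of $K_e$ minimizes $p$. Let $x\in K_e$ and $z\in(x^*,x)$. Then $z\in K_e$, so $p(z)>p(x^*)$. A point $y\in(x^*,z)$ close to $x^*$ belongs to $K_e$ and satisfies $p(y)<p(z)$. By (R), $g(z)\le g(x)$. Letting $z\to x^*$ and using the density of $K_e$, we conclude that $x^*$ minimizes $g$. □

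For Lipschitz perturbations, stable nonexistence also occurs at smooth functions.

**Theorem 3.4.** *Let $\ell$ be a 1-Lipschitz affine function on $X$ such that $\ell>0$ on $K$ and $\inf_K\ell=0$. There are $c>0$ and $\varphi\in C^\infty(0,\infty)$, with $1/8\le\varphi'\le1$, such that no quasiconvex function $g$ on $K$ with $[g-\varphi\circ\ell]_1\le c$ attains its infimum.*

*Proof.* Since $\ell$ is not constant on $K$, it has a slope $a\in(0,1]$ along some unit vector $e$ parallel to a segment in $K$. Choose $y_n\in K_e$ so that $\epsilon_n=\ell(y_n)$ satisfy $\epsilon_{n+1}<\epsilon_n/4$. Choose $\sigma_n\in(0,\epsilon_n]$ with $y_n\pm4\sigma_ne\in K$, and put $s_n=2\epsilon_n$. The intervals $[s_n-a\sigma_n/2,\,s_n+a\sigma_n]$ are disjoint and accumulate only at $0$. So there is a smooth $\varphi$ with $1/8\le\varphi'\le1$ such that
$$\varphi'=\tfrac18\ \text{ on }[s_n,\,s_n+a\sigma_n],\qquad \varphi'=1\ \text{ on }[s_n-a\sigma_n/2,\,s_n-a\sigma_n/16].$$
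Set $c=a/8$, let $g$ be as in the statement, and let $x\in K$.

Fix $n$ with $3\epsilon_n\le\ell(x)$ and drop the index $n$. Put
$$\mu=\frac{\ell(x)-\epsilon}{a},\quad w=y-x+\mu e,\quad \bar\xi=1-\frac{\epsilon}{a\mu},\quad z=x+\bar\xi(y-x),\quad \delta=\frac{\sigma}{2\mu}.$$
If $0\le\xi\le2\delta$ and $|\zeta|\le\sigma$, then $\tau=\bar\xi+\xi\in[1/2,1]$ and
$$z+\xi w+\zeta e=(1-\tau)x+\tau\big(y+\tau^{-1}(\mu\xi+\zeta)e\big)\in K.$$
At this point $\ell$ equals $s+a\zeta$. Hence $G(\xi,\zeta)=g(z+\xi w+\zeta e)$ satisfies
$$G(\xi,\sigma)-G(\xi,0)\le a\sigma/4,\qquad G(\xi,-\sigma/2)-G(\xi,0)\le-3a\sigma/8.$$
Lemma 3.1 with $D=a\sigma/3$ gives $g(z')<g(z)$, where $z'=z+\delta(y-x)$. Since $z\in[x,z']$, we have $g(z')<g(z)\le g(x)$. Thus $x$ is not a minimizer. □

## 4. Spaces of increasing quasiconvex functions

Our counterexamples apply to all sets $K$ with the following property:

(B) there are a 1-Lipschitz affine function $\ell$ on $X$ and a number $M\ge1$ such that $\ell$ takes a positive value on $K$, the set $K_0=\{x\in K:\ell(x)=0\}$ has more than one point, and
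$$\|y-x\|\le M\big(|\ell(y)|-|\ell(x)|\big)\qquad\text{for all }x,y\in K\text{ with }x\le y.\tag{4.1}$$

Under (B), we have $|\ell|\le1$ on $K$, and distinct points of $K_0$ are incomparable. Moreover, $v+M|\ell|$ is increasing on $K$ for every 1-Lipschitz function $v$.

**Example 4.1.** The set (1.3) has (B) with $\ell(x)=\int_0^1x-1/4$ and $M=1$, and its $K_0$ is not weakly compact. The same holds for its analogue in $\ell_1$. Its analogue in $\mathbb R^2$ with the sum norm is a trapezoid, which also has (B). All these sets have a lower bound and property (C) of [14]: the minimal elements form a closed set, namely $K_0$, and every point dominates one of them.

**Example 4.2.** Suppose that $K$ is not contained in a line and that its distinct points are incomparable, as happens when $X_+=\{0\}$. Take any 1-Lipschitz affine $\ell$ with $\ell(q_-)<0<\ell(q_+)$ for some $q_\pm\in K$. Every point of $K$ has the form $q_\pm+\tau(b-q_\pm)$, where $b\in K_0$ and $\tau$ lies in a fixed compact interval. Hence $K_0$ is not a singleton, so (B) holds. For the same reason, if $K$ is not weakly compact, then neither is $K_0$.

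Every nonreflexive ordered Banach space contains such a set $K$ which is not weakly compact. To see this, take a separable nonreflexive closed subspace $Y$ and a weak* dense sequence $\{y_n^*\}$ in the positive part of the unit ball of $Y^*$. The functional $\sum2^{-n}y_n^*$ is strictly positive on $(Y\cap X_+)\setminus\{0\}$. A closed ball of diameter $1$ in its kernel is as required.

From now on, whenever (B) is assumed, we work in one of the following two cases. In each we fix nonempty closed convex sets $K_0\supset C_1\supset C_2\supset\cdots$.

*Case I: $K_0$ is not weakly compact.* By a theorem of James [8], a bounded weakly closed set which is not weakly compact contains a sequence $\{x_n\}$ such that, for some $\theta>0$ and all $n$,
$$\operatorname{dist}\big(\operatorname{conv}\{x_1,\dots,x_n\},\ \operatorname{conv}\{x_{n+1},x_{n+2},\dots\}\big)\ge\theta.$$
Take such a sequence in $K_0$, so that $\theta\le1$, and put $C_n=\overline{\operatorname{conv}}\{x_i:i\ge n\}$. Then
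$$\lim_{n\to\infty}\operatorname{dist}(x,C_n)\ge\theta/2\qquad\text{for all }x\in X.\tag{4.2}$$
Indeed, otherwise $x$ would be at distance less than $\theta/2$ from some $\operatorname{conv}\{x_1,\dots,x_n\}$ and also from $C_{n+1}$. In particular, $\bigcap_nC_n=\emptyset$.

*Case II: no further assumption on $K_0$.* All the sets $C_n$ are equal to one nondegenerate segment in $K_0$.

**Theorem 4.3.** *Assume (B) and let $\omega$ be a modulus.*

1. *If $K_0$ is not weakly compact, there are a nonnegative $f\in\mathcal Q_\omega$ and $c>0$ such that no quasiconvex $g$ with $[g-f]_\omega\le c$ has a minimizer on $K$.*
2. *In any case, there are a nonnegative $f\in\mathcal Q_\omega$ and $c>0$ such that all quasiconvex $g$ with $[g-f]_\omega\le c$ have the same set of minimizers, a nondegenerate segment of pairwise incomparable points. For none of them is the problem strongly well posed.*

*Proof.* Use Case I for the first assertion and Case II for the second. For $0<\epsilon\le1/M$, put
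$$p(x)=\frac12\Big(|\ell(x)|+\epsilon\sum_{n=1}^\infty2^{-n}\operatorname{dist}(x,C_n)\Big).$$
This function is convex, increasing, and 1-Lipschitz, and it maps $K$ into $[0,1]$. Its infimum over $K_0$ is $0$, and it vanishes exactly on $C_\infty=\bigcap_nC_n$. Let $f=\varphi\circ p$, with $\varphi$ from Lemma 3.2. Then $f\in\mathcal Q_\omega$ and $f\ge0$.

The set $K^+=\{x\in K:\ell(x)\ge0\}$ contains a segment along which $\ell$ has positive slope. Hence, for small $\epsilon$, the restriction of $p$ to $K^+$ is $a$-steep for some $a>0$. By Theorem 3.3, if $c$ is small, then the set of minimizers of $g$ on $K^+$ is $C_\infty$. If $K\ne K^+$, the same argument applies to $K^-=\{x\in K:\ell(x)\le0\}$, and we take $\epsilon$ and $c$ small enough for both sets. It follows that $\operatorname{argmin}g=C_\infty$. This set is empty in Case I and is a nondegenerate segment of $K_0$ in Case II. □

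In particular, on the set (1.3), Theorems 4.6 and 4.7 of [14] fail for every space listed there if the uniform metric is replaced by $\min\{1,d_\omega\}$, whatever the modulus $\omega$. The solvable problems are then not even dense. For $\omega(t)=t$, a smooth increasing example is given by Theorem 3.4 with $\ell(x)=\frac12\int_0^1(1+t)x(t)\,dt-\frac18$.

**Corollary 4.4.** *A nonempty closed bounded convex subset $K$ of a Banach space is weakly compact if and only if every Lipschitz quasiconvex function on $K$ is a $d_1$-limit of quasiconvex functions which attain their infimum on $K$.*

*Proof.* A continuous quasiconvex function is weakly lower semicontinuous, so it attains its infimum on a weakly compact set. For the converse, rescale $K$, take $X_+=\{0\}$, and apply Example 4.2 and Theorem 4.3. □

## 5. Porosity with respect to pairs of Hölder metrics

We begin with the positive result. The perturbation is a variant of the one in [14, Theorem 4.6]. Quasiconvexity allows us to test its effect at a very short distance from the chosen point.

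**Theorem 5.1.** *Assume (A), and let $0\le\alpha\le\beta<1$. If $k$ satisfies (1.4), then $\mathcal I$ and $\mathcal N$ are σ-$k$-porous in $\mathcal Q$ with respect to $(d_\alpha,d_\beta)$.*

*Proof.* By Proposition 2.1, it is enough to show that for each $\epsilon\in(0,1)$ the functions without (P$_\epsilon$) form a $k$-porous set. Let $f\in\mathcal Q$, and let $r>0$ be so small that $t=(r/4)^{1/(1-\beta)}<\epsilon/2$. Choose $x$ with $f(x)\le\inf f+t$ and define
$$g(y)=\max\big\{f(y),\ f(x)+\min\{t,\lambda(y-x)\}\big\}.$$
Then $g\in\mathcal Q$, the point $x$ minimizes $g$, and $0\le g-f\le2t$. By (2.2), $d_\beta(f,g)\le4t^{1-\beta}=r$.

Let $h\in\mathcal Q$ satisfy
$$d_\alpha(g,h)\le\frac\epsilon4\,t^{1-\alpha}=\frac\epsilon4\Big(\frac r4\Big)^{(1-\alpha)/(1-\beta)}.\tag{5.1}$$
Then $h(x)\le\inf h+\epsilon/2$. Suppose that $y\in K$ and $\lambda(y-x)\ge\epsilon$. The point $z=x+t(y-x)/\lambda(y-x)$ lies in $[x,y]$, and it satisfies $\|z-x\|\le t/\epsilon$ and $g(z)\ge g(x)+t$. By (2.1),
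$$h(z)-h(x)\ge t-\frac\epsilon2\,t^{1-\alpha}\Big(\frac t\epsilon\Big)^\alpha\ge\frac t2.$$
Since $h$ is quasiconvex, $h(y)\ge h(z)\ge\inf h+t/2$. Thus every $h$ satisfying (5.1) has (P$_\epsilon$) with $\eta=t/4$. □

We turn to the lower bound and assume (B). We will construct a closed subset of $\mathcal Q$ which consists mostly of bad functions and has only small holes near a dense set of its points.

Put $\mathcal E=\mathcal N$ and $\gamma_0=1-\theta/4$ in Case I. Put $\mathcal E=\mathcal I$ and $\gamma_0=1/2$ in Case II. For $j\ge1$, let
$$\mathcal C_j=\{(1-\gamma)b+\gamma C_n:\ b\in K_0,\ \gamma_0<\gamma<1,\ n\ge j\}.$$
The members of $\mathcal C_j$ are closed convex subsets of $K_0$. Each member of $\mathcal C_1$ contains a member of $\mathcal C_j$. Denote by $\mathcal F_0$ the set of all $f\in\mathcal Q$ such that $\operatorname{argmin}f$ contains a member of $\mathcal C_1$. It contains the constant functions. Let $\mathcal F$ be its closure in $(\mathcal Q,d_0)$. Topological terms applied to $\mathcal F$ refer to $d_0$.

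Fix $q\in K$ with $\ell(q)>0$, and put
$$L=1/\ell(q)\ge1,\qquad \kappa=\frac1{3(L+M)}.$$
Let $\psi$ be the continuous function on $[0,1]$ with $\psi(0)=0$ which has slope $1$ on the intervals $[4^{-i}/2,\,4^{-i}]$, $i\ge0$, and slope $0$ between them. Then $\psi(4^{-i})=\frac23\,4^{-i}$, and
$$\psi(t)\ge t/3\quad(0\le t\le1),\qquad \psi(2s)=\psi(s)=\psi(s/2)+s/2\quad(s=4^{-i},\ i\ge1).\tag{5.2}$$
For $C\in\mathcal C_1$, define
$$P_C(x)=\max\big\{\psi(|\ell(x)|),\ \kappa\big(\operatorname{dist}(x,C)+M|\ell(x)|\big)\big\}.$$
This function belongs to $\mathcal Q$ and vanishes on $C$. We call $f\in\mathcal Q$ *terraced over $C$* if, for some $\eta\in(0,1)$,
$$f(x)=\inf f+P_C(x)\qquad\text{whenever }\operatorname{dist}(x,C)\le\eta,\tag{5.3}$$
$$f(x)\ge\inf f+\kappa\eta\operatorname{dist}(x,C)\qquad\text{for all }x\in K.\tag{5.4}$$
Such a function belongs to $\mathcal F_0$.

**Lemma 5.2.** *For each $j$, the functions terraced over members of $\mathcal C_j$ are dense in $\mathcal F$. The set $\mathcal E\cap\mathcal F$ is residual in $\mathcal F$.*

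*Proof.* Let $f_0\in\mathcal F_0$ and $\eta\in(0,1)$. Choose $C\in\mathcal C_j$ contained in $\operatorname{argmin}f_0$, and put
$$f=\max\big\{f_0,\ \inf f_0+\eta+\min\{\eta,P_C\}\big\}.$$
Then $f\in\mathcal Q$, $d_0(f,f_0)\le2\eta$, and $\inf f=\inf f_0+\eta$. If $\operatorname{dist}(x,C)\le\eta$, then $f_0(x)\le\inf f_0+\eta$ and $P_C(x)\le\eta$, which gives (5.3). Inequality (5.4) follows from $\min\{\eta,\kappa t\}\ge\kappa\eta t$ for $0\le t\le1$. This proves the first assertion.

Let $\mathcal U_j$ be the set of all $f\in\mathcal F$ for which there are $\epsilon>0$ and $C\in\mathcal C_j$ such that
$$f(x)\le\inf f+\epsilon\quad\Longrightarrow\quad\operatorname{dist}(x,C)\le1/j.$$
The same implication, with $\epsilon/3$ in place of $\epsilon$, holds for every function within $\epsilon/3$ of $f$. So $\mathcal U_j$ is open in $\mathcal F$. It is dense by (5.4). It remains to show that every $f\in\bigcap_j\mathcal U_j$ belongs to $\mathcal E$.

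In Case I, each point of a member of $\mathcal C_j$ lies within $1-\gamma_0=\theta/4$ of $C_j$. A minimizer $x$ of $f$ would therefore satisfy $\operatorname{dist}(x,C_j)\le1/j+\theta/4$ for all $j$. This contradicts (4.2), so $f\in\mathcal N$.

In Case II, the members of $\mathcal C_j$ are compact subsets of $K_0$. Hence every minimizing sequence of $f$ is totally bounded, and $\operatorname{argmin}f\subset K_0$. Since $f$ is a uniform limit of functions from $\mathcal F_0$, it has minimizing sequences $\{x_i\}$ and $\{y_i\}$ with $\|x_i-y_i\|\ge\frac12\operatorname{diam}C_1$. Passing to convergent subsequences, we obtain two distinct minimizers. Distinct points of $K_0$ are incomparable, so $\operatorname{argmin}f$ has no largest element. Thus $f\in\mathcal I$. □

**Lemma 5.3.** *For every terraced function $f$ there are $c,\Lambda,\sigma_0>0$ with the following property. If $0<\sigma\le\sigma_0$, $g\in\mathcal Q$, and $u=g-f$ satisfies*
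$$|u(x)-u(y)|\le c\max\{\sigma,\|x-y\|\}\qquad(x,y\in K),\tag{5.5}$$
*then $\max\{g,\ \inf g+\Lambda\sigma\}\in\mathcal F_0$.*

*Proof.* Let $f$ be terraced over $C=(1-\gamma)b+\gamma C_n$, with constant $\eta$. Choose an integer $m\ge1$ such that $\tau=1-2^{-m}$ satisfies $\tau\gamma>\gamma_0$. Set
$$c=\min\Big\{\frac{\kappa\eta}2,\frac1{5L}\Big\},\qquad \sigma_0=\frac\eta{8L},\qquad \Lambda=2+m+16L.$$

For $x\in K$, choose $x'\in C$ with $\|x-x'\|\le2\operatorname{dist}(x,C)$. By (5.4) and (5.5),
$$g(x)-g(x')\ge(\kappa\eta-2c)\operatorname{dist}(x,C)-c\sigma\ge-\sigma.$$
Hence there is $y_0\in C$ with
$$g(y_0)\le\inf g+2\sigma.\tag{5.6}$$

Choose $s=4^{-i}\in[\sigma,4\sigma)$. Then $2Ls\le\eta<1$, and in particular $i\ge1$. Given $y\in C$, define
$$T(\xi,\zeta)=y_0+(1-2Ls)\,\xi\,(y-y_0)+L(s+\zeta)(q-y_0),\qquad 0\le\xi\le1,\ \ -s/2\le\zeta\le s.$$
This point is a convex combination of $y_0$, $y$, and $q$, so it lies in $K$. Moreover,
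$$\ell(T(\xi,\zeta))=s+\zeta,\qquad \operatorname{dist}(T(\xi,\zeta),C)\le L(s+\zeta)\le\eta.$$
The second term in the definition of $P_C$ is therefore at most $(s+\zeta)/3$ at this point. By (5.2) and (5.3),
$$f(T(\xi,\zeta))=\inf f+\psi(s+\zeta).$$
By (5.5), the values of $u$ at $T(\xi,0)$ and $T(\xi,\zeta)$ differ by at most $cLs\le s/5$. Using (5.2) again, we see that $G=g\circ T$ satisfies (3.1) with $\delta=1/2$, $D=s/4$, and $s$ in place of $\sigma$. Lemma 3.1 gives
$$G(\tau,0)\le G(0,0)+ms/4.$$

We have $\|T(0,0)-y_0\|\le Ls$ and $\|T(\tau,0)-(1-\tau)y_0-\tau y\|\le3Ls$. Since $g$ is 1-Lipschitz, (5.6) yields
$$g\big((1-\tau)y_0+\tau y\big)\le g(y_0)+ms/4+4Ls\le\inf g+\Lambda\sigma.$$
This holds for every $y\in C$. Finally, $(1-\tau)y_0+\tau C=(1-\tau\gamma)b'+\tau\gamma C_n$ for some $b'\in[y_0,b]\subset K_0$. This set belongs to $\mathcal C_1$, and it consists of minimizers of $\max\{g,\inf g+\Lambda\sigma\}$. □

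**Theorem 5.4.** *Assume (B). Let $\mathcal E=\mathcal I$, or assume that $K_0$ is not weakly compact and let $\mathcal E=\mathcal N$.*

1. *If $0\le\alpha\le\beta<1$ and $\mathcal E$ is σ-$k$-porous in $\mathcal Q$ with respect to $(d_\alpha,d_\beta)$, then $k$ satisfies (1.4).*
2. *There is no modulus $\omega$ for which $\mathcal E$ is σ-porous in $\mathcal Q$ with respect to $(d_0,d_\omega)$.*

*Proof.* We treat both assertions together. For the first, write $\omega(t)=t^\beta$ for $t>0$ and $d''=d_\beta$; here $\beta=0$ is allowed. For the second, put $\alpha=0$, $k(r)=r$, and $d''=d_\omega$.

Suppose that $\mathcal E$ is a countable union of sets which are $k$-porous with respect to $(d_\alpha,d'')$. By Lemma 5.2 and Baire's theorem, one of them, say $E$, has the property that $E\cap V$ is dense in some nonempty relatively open set $V\subset\mathcal F$. Let $c_1$ be the constant in (1.2) for $E$. Choose a terraced function $f\in V$, and let $c,\Lambda,\sigma_0$ be given by Lemma 5.3.

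Let $r,\sigma>0$ be sufficiently small and satisfy
$$2r\,\omega(\sigma)\le c\,\sigma.\tag{5.7}$$
By (1.2), there is $g\in\mathcal Q$ such that $d''(f,g)\le r$ and $d_\alpha(g,h)>c_1k(r)$ for all $h\in E$. For $u=g-f$ and $x\ne y$, we have
$$|u(x)-u(y)|\le2r\,\omega(\|x-y\|)\le2r\,\omega(\sigma)\max\{1,\|x-y\|/\sigma\}.$$
Thus (5.5) holds. By Lemma 5.3, there is $\tilde g\in\mathcal F_0$ with $d_0(g,\tilde g)\le\Lambda\sigma$. Since $d_0(f,\tilde g)\le r+\Lambda\sigma$ is small, $\tilde g\in V$. Hence some $h\in E$ satisfies $d_0(g,h)\le2\Lambda\sigma$. By (2.2),
$$c_1k(r)<2(2\Lambda\sigma)^{1-\alpha}.\tag{5.8}$$

For the first assertion, take $\sigma=(2r/c)^{1/(1-\beta)}$. Then (5.7) holds, and (5.8) gives (1.4).

For the second, take $\sigma=c_1r/(4\Lambda)$. Since $\omega(\sigma)\to0$ as $r\to0$, inequality (5.7) holds for small $r$. Then (5.8) reads $c_1r<c_1r$, a contradiction. □

**Corollary 5.5.** *Assume (A) and (B), let $\mathcal E$ be as in Theorem 5.4, and let $0\le\alpha\le\beta\le1$.*

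1. *If $\beta<1$, then $\mathcal E$ is σ-$k$-porous in $\mathcal Q$ with respect to $(d_\alpha,d_\beta)$ if and only if $k(r)=O\big(r^{(1-\alpha)/(1-\beta)}\big)$ as $r\to0$.*
2. *The set $\mathcal E$ has interior points in $(\mathcal Q,d_1)$, and it is not σ-$k$-porous with respect to $(d_\alpha,d_1)$ for any $k$.*

*In particular, $\mathcal E$ is σ-porous with respect to $(d_\alpha,d_\beta)$ if and only if $\alpha=\beta<1$.*

*Proof.* The first assertion combines Theorems 5.1 and 5.4. Interior points exist by Theorem 4.3 with $\omega(t)=t$. A set which is $k$-porous with respect to $(d_\alpha,d_1)$ is nowhere dense in the complete space $(\mathcal Q,d_1)$, so the second assertion follows from Baire's theorem. Finally, for $\alpha\le\beta<1$, the gauge $k(r)=r$ satisfies (1.4) exactly when $\alpha=\beta$. □
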